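# HOW MUCH DEPENDENCE CAN TASK SEPARATION TOLERATE? OPTIMAL SPECIFICITY CONSTANTS FOR EVERY LATENT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Overlapping tasks can identify dependent latent blocks, but the fractional-cover bound that makes this identification quantitative needs independence or a global density-ratio condition. It also needs injective heads, and its general optimality is known only for a relaxation. We remove these restrictions. For every latent law, we bound the nuisance variance of a learned block by a matrix-cover program times one task-independent number, the splitting constant of the law. No smaller multiplier is valid. The constant equals one exactly under conditional independence of the nuisance blocks, and when it is infinite, no multiple of the fractional-cover bound holds. For independent blocks, the program is the exact worst case over smooth invertible fitted models, for every support pattern and every positive error vector. We compute the constant for all Gaussian laws and all three-block laws. We also obtain dimension-free bounds for nonlinear causal models that need not be log-concave or weakly dependent. A smooth collider shows that exact identification can hold with no linear stability at all.

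## 1 INTRODUCTION

The factors behind a set of measurements are rarely independent. Exact identification from task supports tolerates this, as long as the latent density is positive on a product domain. A fitted model matches its tasks only approximately, however, and dependence can then hide a nuisance variable inside the supports of several tasks at once. We ask: *for which latent laws do small task errors force a specific representation, and at exactly what cost?*

The starting point is Theorem 4 of Anonymous (2026). For independent blocks and inverse-Lipschitz heads, it bounds the nuisance variance of block $b$ by a fractional-cover value $\mathcal C_b$. That paper proves optimality for a variance relaxation, and leaves open whether one fitted model can realize a general error vector. Its Corollary 5 allows dependence through a global density ratio, which is generally infinite even for correlated Gaussians.

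Our main result replaces $\mathcal C_b$ by $\kappa_b(P)\,\mathcal M_b$. Here $\mathcal M_b$ is a semidefinite program that contains $\mathcal C_b$ as its isotropic case and can be finite when every head is rank-deficient. The number $\kappa_b(P)$ depends only on the latent law $P$, and it is the optimal multiplier for each individual $P$. We also settle the realization question, bound all blocks jointly, and evaluate $\kappa_b$ on broad classes of laws.

**What is borrowed, and what is new.** The model, the resampling step and the additive extremizer come from Anonymous (2026), which builds on sparse multitask and partial-view identification (Lachapelle et al., 2023; Yao et al., 2024). For product laws, the variance inequalities are classical (Efron & Stein, 1981; Madiman & Barron, 2007), and matrix weights add no difficulty.

For dependent laws, cover inequalities with scalar weights are known under sufficient conditions, often in the stronger entropy form. These include spin systems (Caputo & Parisi, 2021; Caputo, Chen & Parisi, 2025) and Gaussian laws, where they follow from Brascamp–Lieb theory (see Caputo & Salez, 2024). Ascolani, Lavenant & Zanella (2024) treat Gibbs samplers for strongly log-concave laws by triangular transport, and Power (2026) adds non-uniform scans. Our Theorem 6 uses an infinitesimal form of their triangular idea, and we claim no novelty for its scalar, strongly log-concave case. Il Idrissi et al. (2023) construct a dependent Hoeffding decomposition under a condition on a $2^B\times2^B$ matrix of angles.

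Our separation argument is in the spirit of the Bondareva–Shapley theorem (Shapley, 1967) and of frame scaling (Kutyniok et al., 2013). The additions are the necessary and sufficient condition with its exact constant, realization by fitted models, and the bounds for nonlinear causal laws.

## 2 SETUP: MATRIX COVERS AND VARIANCE SPLITS

Let $Z=(Z_1,\dots,Z_B)$, $B\ge2$, have a law $P$ with positive density on $\Omega=\prod_c\Omega_c$, where each $\Omega_c\subseteq\mathbb R^{d_c}$ is open and connected. Put $d=\sum_cd_c$. We use $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L^2$ and operator norms. For $S\subseteq[B]$, let $\Pi_S$ be the coordinate projection in $\mathbb R^d$, and write

$$\mathbb E_Sf=\mathbb E[f\mid Z_S],\qquad v_S(f)=\mathbb E|f-\mathbb E_Sf|^2 .$$

The subscripts $b$ and $-c$ stand for $\{b\}$ and $[B]\setminus\{c\}$. Fix a target $b$ and let $\mathcal H=\{f\in L^2(P):\mathbb E_bf=0\}$.

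A *fitted model* consists of a representation $h:\Omega\to\mathbb R^d$ and finitely many tasks. Task $t$ has a nonempty support $S_t$, a true signature $r_t(z_{S_t})$ and a fitted signature $\widetilde r_t(h_{S_t})$, for instance vectors of log odds. Its error is

$$e_t(z)=\widetilde r_t(h_{S_t}(z))-r_t(z_{S_t}),\qquad \epsilon_t^2=\mathbb E|e_t|^2<\infty .$$

The quantity to bound is the nuisance variance $v_b(h_b)$.

**Directional conditioning.** Each head comes with a matrix $M_t\succeq0$, supported on the coordinates of $S_t$, such that

$$|\widetilde r_t(x_{S_t})-\widetilde r_t(x'_{S_t})|^2\ge(x-x')^\top M_t(x-x')\qquad\text{for }x,x'\in h(\Omega).\tag{1}$$

The matrix may be singular. We assume that $h_b$ and each $M_t^{1/2}h$ are square integrable. Define the *matrix cover*

$$\mathcal M_b=\inf_{w\ge0}\Big\{\sum_tw_t\epsilon_t^2:\ \sum_{t:\,c\notin S_t}w_tM_t\succeq\Pi_b\ \text{ for each }c\ne b\Big\},\tag{2}$$

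with $\inf\varnothing=\infty$. If the heads have $L_t$-Lipschitz inverses, we may take $M_t=L_t^{-2}\Pi_b$ when $b\in S_t$ and $M_t=0$ otherwise. With this choice, or with $M_t=L_t^{-2}\Pi_{S_t}$, Eq. (2) becomes the fractional cover of Anonymous (2026):

$$\mathcal C_b=\inf_{w\ge0}\Big\{\sum_tw_ta_t:\ \sum_{t:\,b\in S_t,\,c\notin S_t}w_t\ge1\ \text{ for each }c\ne b\Big\},\qquad a_t=L_t^2\epsilon_t^2 .$$

Our lower bounds use only *regular* models. In these, $h$ is a smooth diffeomorphism onto its image, the true signatures are smooth, the fitted heads are linear, and Eq. (1) is an equality. In addition, both signatures of task $t$ are embeddings whenever $M_t$ is nonsingular on $S_t$.

**Definition 1 (Splitting constant).** A *$K$-split* is a family $(Q_c)_{c\ne b}$ of nonnegative quadratic forms on $L^2(P)$ such that $Q_c$ vanishes on functions of $Z_{-c}$ and

$$v_b(f)\le\sum_{c\ne b}Q_c(f)\le K\,v_b(f)\qquad\text{for all }f.\tag{3}$$

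The splitting constant $\kappa_b=\kappa_b(P)\in[1,\infty]$ is the infimum of such $K$.

A split shares out the nuisance variance without charging a block that the function ignores. By Cauchy–Schwarz, $Q_c(f+g)=Q_c(f)$ whenever $g$ is a function of $Z_{-c}$. The definition involves no tasks and is invariant under blockwise reparametrization.

**Padding.** To *pad* the target is to replace $Z_b$ by $(Z_b,U)$, with $U$ an independent standard normal vector. This leaves $\kappa_b$ unchanged. Indeed, a split of the padded law restricts to functions of $Z$, and a split of $P$ extends as $\mathbb E_UQ_c(f(\cdot,U))$.

## 3 THE OPTIMAL SPECIFICITY BOUND

**Theorem 2 (Matrix-cover specificity).** *Let $P$ be any law as in Section 2.*

*(a) If $\kappa_b<\infty$, every fitted model satisfies*

$$\mathbb E\big|h_b-\mathbb E[h_b\mid Z_b]\big|^2\le\kappa_b\,\mathcal M_b .\tag{4}$$

*In particular, inverse-Lipschitz heads give the bound $\kappa_b\,\mathcal C_b$.*

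*(b) Let $0<K<\kappa_b\le\infty$. After padding, some regular model has $v_b(h_b)>K\mathcal M_b$. All its signatures are embeddings, and its supports are $\{b\}$ and the sets $[B]\setminus\{c\}$, $c\in[B]$.*

*(c) If the blocks are independent, then $\kappa_b=1$. For any supports, matrices $M_t$ and errors $\epsilon_t>0$, the supremum of $v_b(h_b)$ over regular models with exactly these data equals $\mathcal M_b$. No padding is needed.*

The lower bounds rest on the fact that any square-integrable mixing can be approximately realized by one fitted model.

**Lemma 3 (Realization).** *Let $H\in L^2(P;\mathbb R^d)$ and $\eta>0$, and suppose $\epsilon_t^2>v_{S_t}(M_t^{1/2}H)$ for every $t$. There is a regular model with matrices $M_t$ and errors $\epsilon_t$ such that $v_c(h_c)\ge v_c(H_c)-\eta$ for every block $c$.*

*Proof.* Applying $\arctan$ to each latent coordinate changes no conditional expectation, so assume $\Omega$ is bounded. Choose smooth compactly supported maps $\widehat H(z)$ and $\widehat H^t(z_{S_t})$ that are close in $L^2(P)$ to $H$ and $\mathbb E_{S_t}H_{S_t}$. Let $\tau$ exceed all their Lipschitz constants. Let $W_t$ be the restriction of $M_t^{1/2}$ to the coordinates of $S_t$, and set

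$$h(z)=\tau z+\widehat H(z),\qquad\widetilde r_t(x)=W_tx,\qquad r_t(z_{S_t})=W_t\big(\tau z_{S_t}+\widehat H^t(z_{S_t})\big)+\beta_t .$$

By the choice of $\tau$, both $h$ and $\tau z_{S_t}+\widehat H^t$ are diffeomorphisms, so the model is regular. Its errors are $e_t=W_t(\widehat H_{S_t}-\widehat H^t)-\beta_t$. For close enough approximations, $\mathbb E|e_t|^2<\epsilon_t^2$ at $\beta_t=0$. By continuity, some constant $\beta_t$ gives equality. Finally, $v_c(h_c)=v_c(\widehat H_c)$, which is as close to $v_c(H_c)$ as we wish. □

*Proof of Theorem 2(a).* Let $Z'$ be a conditionally independent copy of $Z$ given $Z_{S_t}$. The true signature takes the same value at both points, so Eq. (1) gives

$$v_{S_t}(M_t^{1/2}h)=\tfrac12\mathbb E|M_t^{1/2}(h(Z)-h(Z'))|^2\le\tfrac12\mathbb E|e_t(Z)-e_t(Z')|^2\le\epsilon_t^2 .\tag{5}$$

Take a $K$-split. For every $S$ and every scalar $f\in L^2(P)$,

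$$\sum_{c\notin S\cup\{b\}}Q_c(f)=\sum_{c\notin S\cup\{b\}}Q_c(f-\mathbb E_Sf)\le K\,v_b(f-\mathbb E_Sf)\le K\,v_S(f).\tag{6}$$

Project $h$ onto the sum of the ranges of $\Pi_b$ and the $M_t$. This changes neither $h_b$ nor $M_t^{1/2}h$, and it makes $h$ square integrable. Define $G_c\succeq0$ by $u^\top G_cu=Q_c(u^\top h)$. For any $w$ feasible in Eq. (2),

$$v_b(h_b)\le\sum_{c\ne b}\operatorname{tr}(\Pi_bG_c)\le\sum_tw_t\sum_{c\notin S_t\cup\{b\}}\operatorname{tr}(M_tG_c)\le K\sum_tw_t\,v_{S_t}(M_t^{1/2}h).\tag{7}$$

The three steps use Eq. (3), feasibility, and Eq. (6) for each coordinate of $M_t^{1/2}h$. Insert Eq. (5) and take infima over $w$ and $K$. □

*Proof of Theorem 2(b).* We turn the absence of a split into a family of heads. Assume first that $K\ge1$.

*Step 1: a finite-dimensional obstruction.* Suppose every finite-dimensional subspace $\mathcal U\subset\mathcal H$ carried forms satisfying Definition 1 on $\mathcal U$. The associated bilinear forms obey $|Q_c(f,g)|\le K\|f\|\|g\|$. Extend them by zero outside $\mathcal U\times\mathcal U$ and order the subspaces by inclusion. By Tychonoff's theorem, a subnet converges pointwise on $\mathcal H\times\mathcal H$.

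Each required property, including bilinearity, involves finitely many functions and so passes to the limit. Composing the limit with $I-\mathbb E_b$ gives a $K$-split, contradicting $K<\kappa_b$. Hence some $\mathcal U$ carries no such forms.

*Step 2: separation.* Let $F=(f_1,\dots,f_n)^\top$ be an orthonormal basis of this $\mathcal U$. Let $\pi_c$ be the orthogonal projection of $\mathbb R^n$ onto $\{u:u^\top F\text{ is a function of }Z_{-c}\}$. The convex cone

$$\mathcal G=\Big\{\sum_{c\ne b}G_c:\ G_c\succeq0,\ G_c\pi_c=0\Big\}$$

is closed, because each summand is dominated by the sum. By Step 1, it misses the compact convex set $\{A:I\preceq A\preceq KI\}$. So some symmetric $W$ satisfies $\operatorname{tr}(WG)\ge0>\operatorname{tr}(WA)$ for all $G\in\mathcal G$ and all such $A$.

Write $W=X-Y$ with $X,Y$ its positive and negative parts. Take $A$ equal to $K$ on the range of $X$ and to one on its orthogonal complement, and take $G=uu^\top$. This gives

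$$K\operatorname{tr}X<\operatorname{tr}Y,\qquad u^\top(X-Y)u\ge0\quad\text{if }\pi_cu=0\text{ for some }c\ne b.\tag{8}$$

If $K<1$, Eq. (8) holds with $X=Y=I$ for any orthonormal $F$ in $\mathcal H$, so the rest of the proof covers that case too.

Replace $(X,Y)$ by $(X+2\eta I,\,Y+\eta I)$ with $\eta>0$ small. The trace inequality persists, both matrices become positive definite, and $X-Y$ is positive definite on each $\ker\pi_c$. By a Schur complement, there is $\lambda>0$ with

$$X+\lambda\pi_c\succeq Y\qquad\text{for every }c\ne b.\tag{9}$$

*Step 3: the model.* Pad so that $d_b\ge n$. Let $H$ equal $Y^{1/2}F$ in the first $n$ coordinates of block $b$, and zero elsewhere. Fix a small $\zeta>0$. On those $n$ coordinates, assign the matrices

$$Y^{-1/2}XY^{-1/2}\ \text{ to the singleton task},\qquad Y^{-1/2}(\lambda\pi_c+\zeta I)Y^{-1/2}\ \text{ to the task omitting }c\ne b .$$

On all remaining supported coordinates, every task gets the identity. Each $M_t$ is then nonsingular on $S_t$, and Eq. (9) shows that unit weights are feasible in Eq. (2).

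We have $v_b(H_b)=\operatorname{tr}Y$. The quantity $v_{S_t}(M_t^{1/2}H)$ equals $\operatorname{tr}X$ for the singleton and zero for the task omitting $b$. For the task omitting $c\ne b$, it is $\lambda v_{-c}(\pi_cF)+\zeta v_{-c}(F)\le n\zeta$, since $\pi_cF$ is a function of $Z_{-c}$.

As $\zeta\to0$, Lemma 3 therefore gives regular models with $v_b(h_b)\ge\operatorname{tr}Y-o(1)$ and $\mathcal M_b\le\operatorname{tr}X+o(1)$. The trace inequality in Eq. (8) finishes the proof. □

*Proof of Theorem 2(c).* Reveal $Z_b$ and then the other blocks in any order. Let $\Delta_cf$ be the martingale increment of $f$ at block $c$. By independence, $\Delta_c$ annihilates functions of $Z_{-c}$. Hence $Q_c(f)=\|\Delta_cf\|^2$ is a $1$-split.

Next, Eq. (2) is the Lagrange dual of

$$\sup_{G_c\succeq0}\Big\{\sum_{c\ne b}\operatorname{tr}(\Pi_bG_c):\ \sum_{c\notin S_t\cup\{b\}}\operatorname{tr}(M_tG_c)\le\epsilon_t^2\ \text{ for each }t\Big\}.\tag{10}$$

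Small multiples of the identity are strictly feasible. By Slater's theorem the value is $\mathcal M_b$, finite or not.

Take feasible matrices $G_c$ and shrink them slightly so that all task constraints are strict. Choose centered $\mathbb R^d$-valued functions $\psi_c(Z_c)$ with identity covariance, and put $H=\sum_{c\ne b}G_c^{1/2}\psi_c(Z_c)$. Then $v_b(H_b)$ is the objective in Eq. (10), and $v_{S_t}(M_t^{1/2}H)$ is the left side of constraint $t$. Lemma 3 gives the lower bound, and part (a) gives the upper bound. □

**Binary tasks.** Take four scalar blocks and one binary task per pair, with fitted log odds $h_i+h_j$. No head is injective, so the fractional-cover theorem gives no bound. The three matrices that avoid a block $c$ sum to $I+\mathbf 1\mathbf 1^\top$ on the other coordinates, and the inverse of this matrix has diagonal $3/4$. Thus $w_t=3/4$ is feasible, and $v_b(h_b)\le\frac34\kappa_b\sum_t\epsilon_t^2$.

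### 3.1 ONE COVER FOR ALL BLOCKS

Blocks in the same support share that task's error. Bounding them separately charges this error several times.

**Corollary 4 (Joint specificity).** *Let $h$ be square integrable, let the heads have $L_t$-Lipschitz inverses, and let every $\kappa_b$ be finite. Then*

$$\sum_{b=1}^B\frac{v_b(h_b)}{\kappa_b}\le\inf_{w\ge0}\Big\{\sum_tw_ta_t:\ \sum_{t:\,b\in S_t,\,c\notin S_t}w_t\ge1\ \text{ for all }b\ne c\Big\}.\tag{11}$$

*For independent blocks and positive errors, the right side is the supremum of the left over regular models.*

*Proof.* Eq. (7) uses only the feasibility constraints. Apply it with the matrices $\mathbf 1\{b\in S_t\}\Pi_b$ to get $v_b(h_b)/\kappa_b\le\sum_{t:\,b\in S_t}w_tv_{S_t}(h_b)$. Sum over $b$ and use $v_{S_t}(h_{S_t})\le a_t$, which is Eq. (5).

The dual program maximizes $\sum u_{bc}$ over $u\ge0$ subject to $\sum_{b\in S_t,c\notin S_t}u_{bc}\le a_t$. Given $u$ satisfying these task constraints strictly, place $\sum_{c\ne b}\sqrt{u_{bc}}\,\psi_c(Z_c)$ in one coordinate of each $H_b$, with $\psi_c$ scalar and standardized. Apply Lemma 3 with $M_t=L_t^{-2}\Pi_{S_t}$. □

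For even $B$, take all supports of size $B/2$ with $a_t=1$. Uniform weights are optimal by symmetry. They give $\sum_b\mathcal C_b=2(B-1)$, while the right side of Eq. (11) is $4(B-1)/B<4$. This gains a factor $B/2$ under the hypotheses of the original theorem.

## 4 EVALUATING THE SPLITTING CONSTANT

Let $\mathrm{ES}_b$ be the least constant in the conditional Efron–Stein inequality $v_b(f)\le\mathrm{ES}_b\sum_{c\ne b}v_{-c}(f)$.

**Proposition 5 (Basic values).**

*(i) $\kappa_b=1$ exactly when the nuisance blocks are mutually independent given $Z_b$.*

*(ii) $\mathrm{ES}_b\le\kappa_b\le(B-1)\mathrm{ES}_b$. The best universal multiplier of $\mathcal C_b$, without padding, lies in $[\mathrm{ES}_b,\kappa_b]$. It is therefore finite exactly when $\kappa_b$ is.*

*(iii) If $0<\alpha\le dP/dP'\le\beta$, then $\kappa_b(P)\le(\beta/\alpha)\kappa_b(P')$.*

*(iv) Suppose there are two nuisance blocks, labelled $1$ and $2$. Let $\mathcal A_i\subset\mathcal H$ consist of the functions of $(Z_b,Z_i)$, and let $\varrho$ be the supremum of $\langle f_1,f_2\rangle$ over unit vectors $f_i\in\mathcal A_i$. Then $\kappa_b=(1+\varrho)/(1-\varrho)$.*

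*Proof.* (i) The martingale split above needs only conditional independence. Conversely, let $f\in\mathcal H$ be a function of $(Z_b,Z_c)$. Any $K$-split gives $\|f\|^2\le Q_c(f)\le Kv_{-c}(f)$ by Eq. (6). Letting $K\downarrow1$ forces $\mathbb E_{-c}f=0$. So each $Z_c$ is independent of the remaining blocks given $Z_b$.

(ii) Eq. (6) gives $Q_c\le Kv_{-c}$, which proves the first inequality. Since $v_{-c}\le v_b$, the forms $\mathrm{ES}_b\,v_{-c}$ are a $(B-1)\mathrm{ES}_b$-split. For the lower bound on the multiplier, place any $f$ in one coordinate of $H_b$. Then apply Lemma 3 with the supports $[B]\setminus\{c\}$ and $M_t=\Pi_{S_t}$.

(iii) Conditional means minimize squared error, so $\alpha v_b^{P'}\le v_b^P\le\beta v_b^{P'}$. Multiply a split for $P'$ by $\beta$.

(iv) Any split gives the same total for $f_1+f_2$ and $f_1-f_2$. Hence $\|f_1+f_2\|^2\le K\|f_1-f_2\|^2$, which proves the lower bound. If $\varrho<1$, the sum $\mathcal A_1+\mathcal A_2$ is closed and direct. Write $f-\mathbb E_bf=f_0+f_1+f_2$, with $f_i\in\mathcal A_i$ for $i=1,2$ and $f_0$ orthogonal to both spaces. Set

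$$Q_1(f)=\|f_0\|^2+(1+\varrho)\|f_1\|^2,\qquad Q_2(f)=(1+\varrho)\|f_2\|^2 .$$

Since $2|\langle f_1,f_2\rangle|\le\varrho(\|f_1\|^2+\|f_2\|^2)$, this is a $(1+\varrho)/(1-\varrho)$-split. □

Part (iii) with a product $P'$ recovers Corollary 5 of Anonymous (2026). That paper's dependence example has an independent target and density proportional to $1+\rho\sin(\pi z_1)\sin(\pi z_2)$ on $(-1,1)^3$. There $\varrho=\rho/2$, so the exact constant is $(2+\rho)/(2-\rho)<3$. At $\rho=.9$ it is about $2.64$, against the density-ratio factor $19$.

### 4.1 CURVATURE AFTER AVERAGING

Suppose the nuisance blocks range over Euclidean spaces. List their scalar coordinates as $x_1,\dots,x_n$ in any order, put $y=z_b$, and let $\mathcal F_i=\sigma(y,x_1,\dots,x_i)$. Write the conditional density as $p(x\mid y)=e^{-V(x,y)}$. All derivatives below are in $x$. Assume that $V$ is $C^2$ in $x$ and that $\mathbb E[|\nabla V|^2+\|\nabla^2V\|]<\infty$.

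**Theorem 6 (Averaged curvature).** *Let $A(z)$ be an integrable symmetric matrix field with*

$$\mathbb E\big[A_{ik}-\partial_i\partial_kV\mid\mathcal F_{\max(i,k)}\big]=0\qquad\text{for all }i,k.\tag{12}$$

*Suppose $D\preceq A\preceq KD$ for a measurable field $D(z)\succ0$ that is block diagonal along the latent blocks. Then $\kappa_b\le K$.*

*Proof.* Consider vector fields $u$ whose component $u_i$ is a finite sum of terms $\chi(y)\varphi(x_1,\dots,x_i)$, with $\chi$ bounded and measurable and $\varphi\in C_c^\infty(\mathbb R^i)$. Put

$$\delta_ig=g\,\partial_iV-\partial_ig,\qquad\Phi u=\sum_i\delta_iu_i .$$

If $gp$ and $\partial_i(gp)$ are integrable, then $\partial_i(gp)$ integrates to zero along almost every line in direction $i$. With the moment assumption, this justifies each integration by parts below. In particular, $\delta_iu_i$ is orthogonal to every function that ignores $x_i$, and $\Phi u\in\mathcal H$.

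*Step 1: the norm of $\Phi u$.* Two integrations by parts give the standard Bochner-type identity

$$\mathbb E[\delta_iu_i\,\delta_ku_k]=\mathbb E[u_i\,\partial_i\delta_ku_k]=\mathbb E[u_iu_k\,\partial_i\partial_kV]+\mathbb E[\partial_ku_i\,\partial_iu_k].$$

The last term vanishes for $i\ne k$, because $u$ is triangular. The product $u_iu_k$ is bounded and $\mathcal F_{\max(i,k)}$-measurable, so Eq. (12) yields

$$\|\Phi u\|^2=\mathbb E[u^\top Au]+\sum_i\mathbb E(\partial_iu_i)^2 .$$

Let $u_{(c)}$ collect the components in block $c$, and let $D_c$ be the corresponding block of $D$. Let $\mathcal X_c$ be the Hilbert completion of these components under the squared norm $\mathbb E[u_{(c)}^\top D_cu_{(c)}]+\sum_{i\in c}\mathbb E(\partial_iu_i)^2$. Then $\Phi$ extends to $\mathcal X=\bigoplus_c\mathcal X_c$, and

$$\|u\|_{\mathcal X}^2\le\|\Phi u\|^2\le K\|u\|_{\mathcal X}^2 .\tag{13}$$

*Step 2: $\Phi$ is onto $\mathcal H$.* Its range is closed by Eq. (13). Let $f\in\mathcal H$ be orthogonal to the range. We show that if $f$ is $\mathcal F_i$-measurable, then it is $\mathcal F_{i-1}$-measurable.

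Let $q$ be the conditional density of $(x_1,\dots,x_i)$ given $y$. It is positive, and lower semicontinuous in $x$ by Fatou's lemma, so it is locally bounded away from zero. Its weak derivative is $\partial_iq=-q\,\mathbb E[\partial_iV\mid\mathcal F_i]$. For almost every $y$, both $fq$ and $f\partial_iq$ are integrable by Cauchy–Schwarz.

Test orthogonality against all $\chi$ and a countable family of $\varphi$ that is $C^1$-dense on each ball. For almost every $y$, this gives $\partial_i(fq)=f\,\partial_iq$ weakly. On almost every line in direction $i$, both $fq$ and $q$ are then locally absolutely continuous, and their quotient $f$ has derivative zero. This proves the claim. Descending from $i=n$ shows that $f$ is a function of $y$, so $f=0$.

*Step 3: the split.* Since $\Phi$ is invertible, Eq. (13) gives $\|f\|^2\le\|\Phi^*f\|_{\mathcal X}^2\le K\|f\|^2$ on $\mathcal H$. Let $\Phi_c$ be the restriction of $\Phi$ to $\mathcal X_c$, and set $Q_c(f)=\|\Phi_c^*(f-\mathbb E_bf)\|_{\mathcal X_c}^2$. The range of $\Phi_c$ is orthogonal to the functions of $Z_{-c}$, so these forms are a $K$-split. □

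The choice $A=\nabla^2V$ covers log-concave laws. The freedom in Eq. (12) also permits Hessians that are unbounded in both directions.

**Corollary 7 (Gaussian and additive-noise laws).**

*(i) Let $Z$ be Gaussian, and let $\Theta$ be its precision matrix with block $b$ deleted. Then*

$$\kappa_b=\inf\{K:\ D\preceq\Theta\preceq KD\ \text{ for some block-diagonal }D\succ0\}.$$

*(ii) Let $x_j=\mu_j(y,x_{<j})+\xi_j$, where $\xi$ is standard normal and independent of $y$. Assume each $\mu_j$ is $C^2$ in $x$ with integrable second derivatives. If the singular values of $I-\nabla\mu$ always lie in $[\alpha,\beta]\subset(0,\infty)$, then $\kappa_b\le(\beta/\alpha)^2$. In particular, if $\mu$ is $\theta$-Lipschitz in $x$ with $\theta<1$, then $\kappa_b\le(1+\theta)^2/(1-\theta)^2$.*

*Proof.* (i) Theorem 6 with $A=\Theta$ gives the upper bound. For any $K$-split, $Q_c(u^\top x)$ depends only on the entries of $u$ in block $c$. Thus $\sum_cQ_c(u^\top x)=u^\top Eu$ for a block-diagonal $E$. Eq. (3) reads $\Theta^{-1}\preceq E\preceq K\Theta^{-1}$, so $D=E^{-1}$ is admissible.

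(ii) Here $V=\frac12|x-\mu|^2+\text{const}$, and

$$\nabla^2V=(I-\nabla\mu)^\top(I-\nabla\mu)-\sum_j\xi_j\nabla^2\mu_j .$$

The moment assumption holds because $\nabla\mu$ is bounded and $\xi_j$ is independent of $\nabla^2\mu_j$. The entry $\partial_i\partial_k\mu_j$ is $\mathcal F_{j-1}$-measurable and vanishes unless $j>\max(i,k)$. So the first term on the right satisfies Eq. (12). Take it as $A$, with $D=\alpha^2I$. □

**Sharpness for isotropic heads.** With scalar blocks, let $\Theta=I-(1-1/K)\mathbf 1\mathbf 1^\top/n$, so that $\kappa_b\le K$. The function $f=\sum_ix_i$ has $v_b(f)=nK$ and $v_{-i}(f)=1/\Theta_{ii}$. Hence $\mathrm{ES}_b\ge K-(K-1)/n$. By Proposition 5(ii), the constant in Theorem 6 cannot be lowered uniformly in $n$, even as a multiplier of $\mathcal C_b$.

### 4.2 GENERAL CAUSAL MECHANISMS

We now drop additivity and Gaussian noise, and return to general domains. Relabel the target as $0$ and the nuisance blocks as $1,\dots,m$ in any order. Let $p_j(z_j\mid z_{<j})$ be the successive conditional densities, where $z_{<j}$ includes $z_0$. If the target is a root of a causal graph and the order is topological, these are the causal mechanisms.

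Assume each $p_j$ is positive and locally Lipschitz in $(z_1,\dots,z_j)$. For $1\le c<j$, put $s_{cj}=\nabla_{z_c}\log p_j$. Suppose that, almost surely,

$$\operatorname{Var}(\varphi(Z_c)\mid Z_{<c})\le\sigma_c^2\,\mathbb E[|\nabla\varphi(Z_c)|^2\mid Z_{<c}],\qquad\mathbb E[s_{cj}s_{cj}^\top\mid Z_{<j}]\preceq\gamma_{cj}^2I,\tag{14}$$

for all bounded locally Lipschitz $\varphi$. The first condition is a Poincaré inequality. It is required only for blocks $c$ with some $\gamma_{cj}>0$. The second bounds the Fisher information that a mechanism carries about a parent. Let $\Gamma$ be the strictly upper triangular matrix with entries $\sigma_c\gamma_{cj}$, taken to be zero when $\gamma_{cj}=0$.

**Theorem 8 (Causal influence bound).** *Under Eq. (14),*

$$\kappa_0\le\inf_D\ \|D(I+\Gamma)\|^2\,\|(I-\Gamma)^{-1}D^{-1}\|^2<\infty,\tag{15}$$

*where $D$ ranges over positive diagonal matrices. If the undirected graph of $\Gamma$ is bipartite, equality holds for the linear model $Z_j=\sum_c\Gamma_{cj}Z_c+\xi_j$ with independent standard normal noise.*

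*Proof.* Let $\Delta_cf=\mathbb E[f\mid Z_{\le c}]-\mathbb E[f\mid Z_{<c}]$. We subtract from $\Delta_cf$ the part transmitted through later blocks.

*Step 1: two bounded operators.* Define $J_{cj}g=\mathbb E[g\,s_{cj}\mid Z_{\le c}]$. Conditional Cauchy–Schwarz given $Z_{<j}$, followed by Jensen's inequality, shows that $\|J_{cj}\|\le\gamma_{cj}$.

Now consider bounded functions $g(z_{\le c})$ with $\mathbb E[g\mid Z_{<c}]=0$ and bounded weak gradient in $z_c$. By Eq. (14), the map $\nabla_{z_c}g\mapsto g$ is well defined and has norm at most $\sigma_c$. Extend it by continuity, and by zero on the orthogonal complement, to an operator $T_c$. If all $\gamma_{cj}$ vanish, set $T_c=0$ instead. Define

$$R_cf=\Delta_cf-\sum_{j>c}T_cJ_{cj}\Delta_jf .$$

*Step 2: $R_c$ annihilates functions of $Z_{-c}$.* By continuity, it suffices to treat a bounded such $f$. We have $\mathbb E[f\mid z_{\le c}]=\int f\prod_{j>c}p_j\,dz_{>c}$, and only the densities depend on $z_c$. By Eq. (14), the integral over $z_{>c}$ of $|\nabla_{z_c}\prod_{j>c}p_j|$ is uniformly bounded. Fubini's theorem therefore gives the bounded weak gradient

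$$\nabla_{z_c}\Delta_cf=\sum_{j>c}\mathbb E[f\,s_{cj}\mid Z_{\le c}].$$

Differentiating $\int p_j\,dz_j=1$ in the same way gives $\mathbb E[s_{cj}\mid Z_{<j}]=0$. Since $s_{cj}$ is a function of $Z_{\le j}$, we may replace $f$ by $\Delta_jf$ in term $j$. Thus $\nabla_{z_c}\Delta_cf=\sum_{j>c}J_{cj}\Delta_jf$, and applying $T_c$ gives $R_cf=0$. If all $\gamma_{cj}$ vanish, the gradient is zero, and $\Delta_cf=0$ because $\Omega_c$ is connected.

*Step 3: norm comparison.* Put $a_c=\|\Delta_cf\|$ and $a'_c=\|R_cf\|$, so that $|a|^2=v_0(f)$. Entrywise, $a'\le(I+\Gamma)a$ and $a\le a'+\Gamma a$. The matrix $(I-\Gamma)^{-1}=\sum_k\Gamma^k$ is nonnegative, so $a\le(I-\Gamma)^{-1}a'$. With $\omega=\|(I-\Gamma)^{-1}D^{-1}\|$, we obtain

$$|a|^2\le\omega^2|Da'|^2\le\omega^2\|D(I+\Gamma)\|^2|a|^2 .$$

Hence $Q_c(f)=\omega^2D_{cc}^2\|R_cf\|^2$ is a split with the constant in Eq. (15).

*Step 4: equality.* The linear model satisfies Eq. (14) with $\sigma_c=1$ and $\gamma_{cj}=\Gamma_{cj}$. Its precision matrix is $(I-\Gamma)(I-\Gamma)^\top$. Corollary 7(i) gives

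$$\kappa_0=\inf_D\|D(I-\Gamma)\|^2\|(I-\Gamma)^{-1}D^{-1}\|^2 .$$

A bipartition provides a diagonal sign matrix $\Sigma$ with $\Sigma\Gamma\Sigma=-\Gamma$. Therefore $\|D(I-\Gamma)\|=\|D(I+\Gamma)\|$. □

Triangular influence matrices are familiar from concentration for dependent sequences (Samson, 2000). The operator $R_c$ can be read as a sequential version of accumulated local effects (Apley & Zhu, 2020).

**No weak dependence is needed.** If the longest directed path has $\ell$ edges, Eq. (15) gives

$$\kappa_0\le(1+\|\Gamma\|)^2\big(1+\|\Gamma\|+\dots+\|\Gamma\|^\ell\big)^2,$$

however many blocks there are. On trees and layered graphs, linear Gaussian mechanisms are exactly the worst case among all mechanisms with influence matrix $\Gamma$.

**Targets with parents.** Replace the target's mechanism by a fixed density $\nu$, and call the resulting law $P'$. The target is now a root, and $dP/dP'=p_b(z_b\mid z_{\mathrm{pa}(b)})/\nu(z_b)$. Proposition 5(iii) transfers any bound for $P'$ at the price of this one mechanism's density ratio. For example, a mean function bounded by $R$ with standard logistic noise costs at most $e^{2R}$.

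**An identified model with no linear stability.** Some condition on the target's mechanism is necessary. Let $Z_1,Z_2,\xi$ be independent standard normals, and take the target

$$Z_3=\sqrt{1+(Z_1+Z_2)^2}+\xi .$$

By symmetry, $f_i=\operatorname{sign}(Z_i)\mathbf 1\{Z_3>R\}$ has conditional mean zero given $Z_3$, for $i=1,2$. On $\{Z_3>R\}$, these functions agree whenever $|Z_1+Z_2|>|Z_1-Z_2|$. The difference $Z_1-Z_2$ is independent of $(Z_1+Z_2,Z_3)$.

For $s<s'$, we have $\mathbb P(\xi>R-s)/\mathbb P(\xi>R-s')\to0$ as $R\to\infty$. So $|Z_1+Z_2|$ tends to infinity in probability conditionally on $Z_3>R$. The correlation of $f_1$ and $f_2$ thus tends to one, and Proposition 5(iv) gives $\kappa_3=\infty$.

The three pair supports identify all blocks exactly (Anonymous, 2026, Corollary 2). Yet the proof of Proposition 5(ii) shows that $v_3(h_3)/\mathcal C_3$ is unbounded on these supports, even with every $L_t=1$.

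Now append an independent target $Z_0$ to this law. Corollary 7(ii) gives $\kappa_0<\infty$, although the laws of $(Z_1,Z_2)$ given $Z_3$ have no common Efron–Stein constant. Our causal bounds therefore cannot follow from a criterion that controls all conditionings uniformly.

## 5 SCOPE

**Limitations.** Theorem 2(b) gives the best multiplier that is valid across all task designs, and its witness may need padding and anisotropic heads. A particular design under a dependent law can admit a smaller one. For the scalar program $\mathcal C_b$, we determine in general only when the best multiplier is finite, and its value up to a factor $B-1$. As in the original theorem, the supports are known and the errors are population quantities. We give no label-only certificate and report no experiments.

## 6 CONCLUSION

The condition behind cover bounds for specificity is that nuisance variance splits into one quadratic form per block. The quality of the best split is the exact price of dependence, and the matrix cover accounts for the tasks. This price is dimension-free for well-conditioned Gaussian laws and for wide classes of nonlinear causal models. It can be infinite for a smooth model that is exactly identified.
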